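# When Does Differentially Private ADMM Benefit from More Agents? Tight Rates at a Fixed Privacy Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** One reason for institutions to train a model together is that independent errors average out. In the differentially private ADMM algorithm (P-ADMM) of Ding et al., each of $N$ agents adds its own Gaussian noise to its messages. In this paper, we fix the total privacy budget and ask how many iterations $K$ it takes for this noise to average across the agents. Normalize the Lipschitz constant and the initial distance to one, and let $s\le 1$ be the optimal private error of a single agent. We consider convex losses on well-connected regular networks, with $K\ge 1/s$ and dimension at least logarithmic in $NK$. We prove that the best worst-case error, over all constant penalties, noise schedules and averagings of the iterates, is
$$\Theta\big(s/\sqrt N+\min\{s,\ \sqrt s\,K^{-1/4}\}\big).$$
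Additional agents therefore bring no gain for the first $1/s^2$ iterations. The full gain takes $N^2/s^2$ iterations, which is $N$ times more than noisy subgradient descent needs. For smooth losses the tight exponent is $1/3$. Gradually growing penalties improve these rates by at most a logarithmic factor. On the complete graph, the lower bound holds for every estimator computed from the transcript.

## I. Introduction

Medical records are spread over many institutions that cannot pool them. The alternating direction method of multipliers (ADMM) is attractive in this setting, because it converges at rate $O(1/K)$ even for nonsmooth losses. Since its messages depend on the records, several differentially private versions have been designed. Zhang and Zhu [2] perturb the primal or dual variables, and Zhang et al. [3] also let the penalty grow. Huang et al. [4] linearize the local problems. Ding et al. [1] propose P-ADMM, which perturbs the exact local solutions with Gaussian noise of geometrically decaying variance. They state an $O(1/K)$ bound for convex losses, with a privacy loss that grows exponentially in $K$. They also compare networks of different sizes experimentally at a fixed privacy loss.

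That comparison raises a question: *at a fixed privacy budget, when does P-ADMM become more accurate as agents are added?* A single agent can achieve an error $s$ of order $\sqrt d/(n\sqrt\rho)$ on its own $n$ records, in dimension $d$ and with budget $\rho$ [7]. Gradient methods with an untrusted server and $N$ agents achieve $s/\sqrt N$ [8], [9]. For private ADMM on general convex Lipschitz losses, the best bound we know is that of Huang and Gong [5]. It is of order $1/K+s$, for a linearized variant with many local steps, and it does not improve with $N$. The utility analysis of Cyffers et al. [6] requires a contractive iteration, so it does not cover this class.

Two other lines of work are related. For decentralized stochastic gradient descent on smooth losses, the transient before the noise averages is well studied [10], [11]. It is caused by imperfect mixing and disappears under exact averaging. For ADMM, lower bounds are known for the last iterate and for the KKT residual of the noiseless method [12], [13]. The obstruction found here is different. It is caused by the noise, persists on the complete graph, and survives averaging of the iterates.

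Our contributions are as follows.

- We prove an upper bound for P-ADMM that tends to $s/\sqrt N$. To our knowledge, it is the first bound for private ADMM on nonsmooth convex losses with this gain.
- We prove a matching lower bound for every constant penalty and every noise schedule. It extends, up to a logarithm, to penalties that grow by a factor of at most two per iteration.
- On the complete graph, we show that the limitation lies in the transcript itself, so no post-processing can remove it.

Section II gives the setting, and Section III describes the algorithm and its exact privacy cost. Section IV proves the upper and lower bounds. Section V compares P-ADMM with other private methods, and Section VI concludes.

## II. Problem Setting and Preliminaries

### A. Problem Setting

The $N\ge2$ agents form a connected $m$-regular graph. Let $P$ be its adjacency matrix divided by $m$, and put
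$$W=(I+P)/2,\qquad L=(I-P)/2 .$$
These are the signless and signed Laplacians divided by $2m$. Both are positive semidefinite, and $W+L=I$. Let $0=\mu_1<\mu_2\le\dots\le\mu_N\le1$ be the eigenvalues of $L$, and define
$$\gamma=\mu_2,\qquad \kappa=\frac1N\sum_{l\ge2}\frac1{\mu_l}\in\Big[\frac{N-1}N,\frac1\gamma\Big].$$
For the complete graph, $\gamma>1/2$.

Agent $i$ holds $n$ records, and $f_i:\mathbb R^d\to\mathbb R$ is the average of their losses. Each loss is convex, $V$-Lipschitz and $\beta$-smooth, where $\beta=\infty$ means that no smoothness is assumed. The goal is to minimize $F=\frac1N\sum_if_i$, starting from the origin. An instance is *admissible* if $F$ has a minimizer $x^*$ with $|x^*|\le D$, where $|\cdot|$ is the Euclidean norm. We write $F^*=F(x^*)$ and assume $\beta\ge V/D$. Privacy is required for all datasets, and accuracy only for admissible ones.

On stacked vectors $x=(x_1,\dots,x_N)$ we use the inner product $\langle x,y\rangle=\frac1N\sum_ix_i\cdot y_i$ and its norm $\|\cdot\|$. We put $\|x\|_M^2=\langle x,Mx\rangle$ and identify $x^*$ with its $N$ copies. The function $f(x)=\frac1N\sum_if_i(x_i)$ is $V$-Lipschitz and $\beta$-smooth in this norm.

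The error of the local models is
$$\mathrm{Err}(x)=\frac1N\sum_iF(x_i)-F^*.$$
Let $x_\perp$ denote $x$ minus its network mean. Comparing each $x_i$ with the mean gives
$$\mathrm{Err}(x)\le f(x)-F^*+2V\|x_\perp\|\le f(x)-F^*+2V\|x\|_L/\sqrt\gamma. \tag{1}$$

### B. Preliminaries

*1) Differential privacy.* An algorithm is $\rho$-zCDP if, for any two datasets differing in one record, its output laws have Rényi divergence of order $t$ at most $t\rho$ for all $t>1$. Adding $\mathcal N(0,\sigma^2I)$ to a query of sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP, and these parameters add under adaptive composition [14]. As in [1], the adversary sees every message.

*2) Moreau envelopes.* For a convex $G$-Lipschitz function $h$, let
$$h^\beta(x)=\min_z\{h(z)+\tfrac\beta2|z-x|^2\},\qquad h^\infty=h.$$
It is standard that $h^\beta$ is convex, $G$-Lipschitz and $\beta$-smooth, with $h-G^2/(2\beta)\le h^\beta\le h$. The minimizing $z$ lies within distance $G/\beta$ of $x$, and $\nabla h^\beta(x)\in\partial h(z)$. In particular, if $h'\ge h$ everywhere and $h'=h$ within distance $G/\beta$ of $x$, then the two envelopes agree at $x$.

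*3) Gaussian estimates.* Let $Z$ be standard Gaussian in $\mathbb R^p$. Among balls of a given radius, the centered one has the largest probability. A Chernoff bound gives $\Pr[|Z|^2\le p/4]\le e^{-p/4}$. Every rotation-invariant random vector $U\in\mathbb R^p$ satisfies the spherical cap bound [15]
$$\Pr[U_1>t|U|]\le e^{-pt^2/2},\qquad 0\le t<1. \tag{2}$$

## III. Differentially Private ADMM

We study the matrix form of P-ADMM given in [1], in which all updates use the perturbed variables. We allow the penalty $\eta_k$ to depend on the iteration and write $c_k=2m\eta_k$. All parameters are fixed in advance.

> **Algorithm 1 (P-ADMM).** Set $\tilde x^0=\alpha^0=0$. For $k=1,\dots,K$:
> 1. Form $v^k=W\tilde x^{k-1}-\alpha^{k-1}/c_k$.
> 2. Agent $i$ computes $x_i^k=\arg\min_x\{f_i(x)+\frac{c_k}2|x-v_i^k|^2\}$.
> 3. Agent $i$ broadcasts $\tilde x_i^k=x_i^k+\xi_i^k$, with independent $\xi_i^k\sim\mathcal N(0,\sigma_k^2I_d)$.
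> 4. Update $\alpha^k=\alpha^{k-1}+c_kL\tilde x^k$.

The choice in [1] is a constant penalty and $\sigma_k^2=R^{k-1}\sigma_1^2$ with $R\in(0,1)$. The vector $g^k=c_k(v^k-x^k)$ is a subgradient of $f$ at $x^k$, and the updates give
$$g^k+\alpha^k+c_kW(\tilde x^k-\tilde x^{k-1})=c_k\xi^k. \tag{3}$$

We measure the noise and the budget in the units of a gradient:
$$\nu_k=c_k\sigma_k\sqrt d,\qquad s=\frac Vn\sqrt{\frac{2d}\rho}.$$
Thus $Ds$ is the single-agent error of the introduction. We assume $s\le V\sqrt N$, since otherwise the target $Ds/\sqrt N$ exceeds the trivial error $VD$.

The following sensitivity bound is standard. With $\delta=2V$, which corresponds to $n=1$, it is the bound used in [1].

**Lemma 1.** *If $f_i$ and $f_i'$ are convex and $f_i'-f_i$ is $\delta$-Lipschitz, then for the same $v_i^k$ their solutions in Step 2 differ by at most $\delta/c_k$.*

*Proof.* Call the solutions $x$ and $x'$. Adding the two strong convexity inequalities gives $c_k|x-x'|^2\le(f_i'-f_i)(x)-(f_i'-f_i)(x')\le\delta|x-x'|$. ∎

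Suppose that each $f_i$ is changed by a $\delta_i$-Lipschitz function. By Lemma 1 and the chain rule, the Kullback–Leibler divergence between the two transcript laws satisfies
$$\mathrm{KL}\le\frac d2\sum_i\delta_i^2\sum_k\nu_k^{-2}. \tag{4}$$

**Theorem 1.** *P-ADMM is $\rho$-zCDP for all losses in the class if and only if*
$$\sum_{k=1}^K\nu_k^{-2}\le s^{-2}. \tag{5}$$

*Proof.* Sufficiency follows from Lemma 1 with $\delta=2V/n$ and composition. For necessity, take linear losses, and replace one loss of slope $V$ by its negative. Then (4) is an equality, and $\rho$-zCDP forces $\mathrm{KL}\le\rho$. ∎

**Definition 1.** An *output rule* is a possibly randomized map from the transcript $(\tilde x^1,\dots,\tilde x^K)$ to local models $\hat x\in\mathbb R^{Nd}$. It is *nonexpansive* if it is deterministic and $\|\hat x-\hat x'\|\le\max_k\|\tilde x^k-\tilde x'^k\|$ for any two transcripts.

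The last iterate and every fixed weighted average of the iterates are nonexpansive. They remain so when followed by gossip steps or by exact averaging over the network.

## IV. Convergence Analysis

Our results are expressed through the function
$$\Phi_K(s)=\min\Big\{V,\ s,\ \Big(\frac{V^2s^2}K\Big)^{1/4},\ \Big(\frac{\beta Ds^2}K\Big)^{1/3}\Big\}.$$
Both bounds use the following description of the iteration on an eigenspace of $L$.

**Lemma 2.** *Let $\mu\in(0,1]$ and $|(x,r)|_\mu^2=(1-\mu)|x|^2+|r|^2/\mu$. Suppose that*
$$x'=(1-\mu)x-r+e,\qquad r'=r+\mu x'.$$
*Then $(x',r')=T(x,r)+(e,\mu e)$ for a linear map $T$, and*
$$|T(x,r)|_\mu=\sqrt{1-\mu}\,|(x,r)|_\mu,\qquad |(e,\mu e)|_\mu=|e|,\qquad |x'-e|\le|(x,r)|_\mu .$$

*Proof.* We have $T(x,r)=\big((1-\mu)x-r,\ (1-\mu)(\mu x+r)\big)$. The two identities follow by expanding the squares. The inequality is Cauchy–Schwarz. ∎

### A. Upper Bound

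The usual energy argument for decentralized ADMM [16] charges for the full noise of every agent. To charge only for the network mean of the noise, we first subtract the response of the loss-free iteration to the remaining noise. The size of this response is governed by $\kappa$, as in noisy consensus [17].

**Theorem 2.** *Let $c_k=c$ and $\nu_k\le\nu$ for all $k$. Put $\hat x=\frac1K\sum_k\tilde x^k$, $\tau=\sqrt{2\kappa}\,\nu/c$ and $\psi=\min\{V\tau,\beta\tau^2\}$. On every admissible instance,*
$$\mathbb E\,\mathrm{Err}(\hat x)\le\frac{cD^2}K+\frac{4V^2}{c\gamma K}+\min\Big\{\frac{2\nu^2}c,\ \frac{2\nu^2}{Nc}+5\psi\Big\}. \tag{6}$$
*In particular, let $\sigma_k^2=R^{k-1}\sigma_1^2$, where $0<R\le1$ and $R^{K-1}\ge1/2$, and let (5) hold with equality. Then a suitable data-independent penalty gives*
$$\mathbb E\,\mathrm{Err}(\hat x)=O\Big(D\Big[\frac V{K\sqrt\gamma}+\frac s{\sqrt N}+\Phi_{K/\kappa}(s)\Big]\Big). \tag{7}$$

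*Proof.* Consider any sequence $z^k$ with $z^0=0$ that satisfies
$$g^k/c+Lt^k+W(z^k-z^{k-1})=\zeta^k,\qquad t^k=\sum_{j=1}^kz^j. \tag{8}$$
Assume that $\zeta^k$ has mean zero given the past, and that $z^k-\zeta^k$ is determined by the past. Taking the inner product with $z^k-x^*$ and using $Lx^*=0$, we obtain
$$\mathbb E\Big[\tfrac1c\langle g^k,z^k-x^*\rangle+\tfrac12\big(\|t^k\|_L^2-\|t^{k-1}\|_L^2\big)+\tfrac12\big(\|z^k-x^*\|_W^2-\|z^{k-1}-x^*\|_W^2\big)\Big]\le\mathbb E\|\zeta^k\|^2 .$$
Sum over $k$ and put $\hat z=t^K/K$. By (1) and the inequality $2V\|\hat z\|_L/\sqrt\gamma\le\frac{cK}2\|\hat z\|_L^2+\frac{2V^2}{c\gamma K}$,
$$\mathbb E\,\mathrm{Err}(\hat z)\le\frac{cD^2}{2K}+\frac{2V^2}{c\gamma K}+c\max_k\mathbb E\|\zeta^k\|^2+B, \tag{9}$$
where $B=\mathbb E\big[f(\hat z)-F^*-\frac1K\sum_k\langle g^k,z^k-x^*\rangle\big]$. We apply (9) twice.

*First choice.* By (3), we may take $z^k=\tilde x^k$ and $\zeta^k=\xi^k$, for which $\mathbb E\|\zeta^k\|^2\le\nu^2/c^2$. Since $\mathbb E\langle g^k,\xi^k\rangle=0$, convexity and the Lipschitz property give
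$$B\le V\,\mathbb E\Big\|\frac1K\sum_k\xi^k\Big\|\le\frac{V\nu}{c\sqrt K}\le\frac{V^2}{2cK}+\frac{\nu^2}{2c}.$$
This proves (6) with the first entry of the minimum.

*Second choice.* Starting from $w^0=r^0=0$, define
$$w^k=Ww^{k-1}-r^{k-1}+\xi_\perp^k,\qquad r^k=r^{k-1}+Lw^k.$$
Then $z^k=\tilde x^k-w^k$ satisfies (8) with $\zeta^k=\xi^k-\xi^k_\perp$, and $\mathbb E\|\zeta^k\|^2\le\nu^2/(Nc^2)$.

Expand $(w^k,r^k)$ in an orthonormal eigenbasis of $L$. By Lemma 2, the component with eigenvalue $\mu>0$ has expected squared $|\cdot|_\mu$-norm at most $\sum_{j\ge0}(1-\mu)^j\nu^2/c^2=\nu^2/(c^2\mu)$. The last part of that lemma then gives $\mathbb E\|w^k-\xi_\perp^k\|^2\le\kappa\nu^2/c^2$. Since $w^k-\xi^k_\perp$ is independent of $\xi^k$, and $\kappa\ge(N-1)/N\ge1/N$,
$$\mathbb E\|w^k\|^2\le\tau^2,\qquad\mathbb E\|z^k-x^k\|^2=\mathbb E\|\xi^k-w^k\|^2\le\tau^2 .$$

The subgradient inequality at $x^k$ yields
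$$f(z^k)-F^*-\langle g^k,z^k-x^*\rangle\le f(z^k)-f(x^k)-\langle g^k,z^k-x^k\rangle\le\min\Big\{2V\|z^k-x^k\|,\ \frac\beta2\|z^k-x^k\|^2\Big\}.$$
Hence $B\le2\psi$.

Finally, $\hat x=\hat z+\hat w$, where $\hat w$ is the average of the $w^k$. We have
$$\mathrm{Err}(\hat z+\hat w)\le2\,\mathrm{Err}(\hat z)+\min\{V\|\hat w\|,\ \beta\|\hat w\|^2\},$$
where the smooth case uses $|\nabla F|^2\le2\beta(F-F^*)$. Together with (9), this proves (6) with the second entry.

For the stated schedule we can take $\nu^2=2Ks^2$. For each choice of entries in the minima, the right side of (6) has the form $cD^2/K+X/c+Y/c^2$. Taking $c=\sqrt{XK}/D+(YK/D^2)^{1/3}$ gives (7) with the corresponding one of the last three entries of $\Phi_{K/\kappa}$. For the entry $V$, let $c\to\infty$. Then $\hat x\to0$ in mean, and $F(0)-F^*\le VD$. ∎

**Remark 1.** The term $K^{-1/3}$ has the same form as the higher-order term for decentralized stochastic gradient descent [10], once the variance is set to $Ks^2$. We show next that for P-ADMM neither this term nor the term $K^{-1/4}$ can be removed, even on the complete graph.

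### B. Lower Bound

The hard objective has a narrow valley with a gently sloping floor. An agent feels the slope only when its local solution lies inside the valley, and the noise stored in its own dual variable keeps it outside. A large penalty suppresses this displacement, but it also slows the motion along the floor.

We need three lemmas. The first is a stability estimate in the spirit of [18]. It shows that a change of the losses matters only at iterations that visit the changed region.

**Lemma 3.** *Let $c_k$ be nondecreasing. Run P-ADMM with the same noise on convex losses $f_i$ and $f_i'\ge f_i$, and put $\varphi=f'-f$. Then*
$$\|x'^k-x^k\|^2\le\sum_{j\le k}\frac{2\varphi(x^j)}{c_j}.$$

*Proof.* Let $\Delta^k=x'^k-x^k$ and $t^k=\sum_{j\le k}c_j\Delta^j$. By (3),
$$g'^k-g^k+Lt^k+c_kW(\Delta^k-\Delta^{k-1})=0.$$
The two subgradient inequalities give $\langle g'^k-g^k,\Delta^k\rangle\ge\varphi(x'^k)-\varphi(x^k)\ge-\varphi(x^k)$.

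Put $E_k=\|\Delta^k\|_W^2+\|t^k\|_L^2/c_k^2$ and $E_0=0$. Taking the inner product of the last display with $2\Delta^k/c_k$, and using $c_k\ge c_{k-1}$, we get
$$E_k+\|\Delta^k\|_L^2\le E_{k-1}+2\varphi(x^k)/c_k.$$
The claim follows by induction, because $\|\Delta^k\|^2\le E_k+\|\Delta^k\|_L^2$. ∎

The second lemma shows that the center $v_i^k$ of a local problem carries unaveraged noise, however large the degree is. Its proof is in the Appendix.

**Lemma 4.** *Suppose $1\le c_{j+1}/c_j\le2$ for all $j$. Let $k\ge3$ and $\bar\nu_k=\min\{\nu_{k-1},\nu_{k-2}\}$. Any fixed block of $p$ coordinates of $c_kv_i^k$ lies in a given ball of radius $\bar\nu_k\sqrt{p/d}/64$ with probability at most $e^{-p/4}$.*

The third lemma is the usual Assouad argument.

**Lemma 5.** *Under (5), every output rule has expected error at least $Ds/(8\sqrt N)$ on some admissible instance.*

*Proof.* Rescale so that $D=1$, and put $a=s/(2\sqrt N)\le V/2\le\beta/2$. For $\theta\in\{\pm d^{-1/2}\}^d$, give every agent the envelope of $a\,d^{-1/2}\sum_l|x_l-\theta_l|$. This envelope is separable and is minimized at $\theta$.

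Flipping one sign of $\theta$ changes the envelope by a $2a/\sqrt d$-Lipschitz function. By (4), the two transcripts have $\mathrm{KL}\le2Na^2/s^2=1/2$, so their total variation distance is at most $1/2$. For uniformly random $\theta$, each coordinate of each output therefore has expected absolute error at least $1/(2\sqrt d)$. The expected error is at least $a/2-a^2/(2\beta)\ge a/4$. ∎

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let the parameters of P-ADMM satisfy (5) and $1\le c_{k+1}/c_k\le2$. Put $J=1$ if the penalty is constant, and $J=\lceil C\ln(2K+V/s)\rceil$ otherwise. Suppose that $d\ge CJ\ln(2NK)$, and that either*

*(i) the output rule is nonexpansive, or*

*(ii) the graph is complete and the output rule is arbitrary.*

*Then on some admissible instance*
$$\mathbb E\,\mathrm{Err}(\hat x)\ge\frac DC\Big[\frac s{\sqrt N}+\Phi_K\Big(\frac s{\sqrt J}\Big)\Big].$$

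*Proof.* By Lemma 5, it suffices to obtain the second term. Rescale so that $D=1$. For a small absolute constant $\epsilon_0$, chosen before $C$, put
$$a=\epsilon_0\Phi_K(s/\sqrt J),\qquad G=\min\{V,\sqrt{a\beta}/10\}.$$
Since $a\le\epsilon_0V\le\epsilon_0\beta$, we have
$$a/G\le10\sqrt{\epsilon_0},\qquad G/\beta\le\sqrt{\epsilon_0},\qquad G^2/\beta\le a/100 .$$

*Step 1: The instances.* Let $\lambda_k$ be the largest number of the form $2^ja$, with integer $j\ge1$, that does not exceed
$$\min\big\{G/8,\ \max\{2a,\sqrt{ac_k}\}\big\},$$
except that we set $\lambda_2=\lambda_1$. Let $\Lambda$ be the set of values taken. Then $\sum_{\lambda\in\Lambda}\lambda\le G/4$.

We also have $|\Lambda|\le J$. This is clear for a constant penalty. Otherwise it follows, for large $C$, from $|\Lambda|\le\log_2(V/a)$ and $a\ge\epsilon_0\min\{V,s\}/\sqrt{JK}$.

Split $x\in\mathbb R^d$ into blocks $y_\lambda$, $\lambda\in\Lambda$, of dimension $p=\lfloor d/(J+1)\rfloor\ge d/(4J)$, and a remaining block $u$ of dimension at least $p$. Define
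$$h_0=2a|u|+\sum_{\lambda\in\Lambda}\lambda|y_\lambda|,\qquad h_1=\max\{h_0,\ a(2-u_1)\},\qquad h_\pm=\max\{h_1,\ a(\tfrac74\mp u_2)\}.$$
Hiding one linear piece behind another is Nemirovski's device [19].

Let $\ell(x)=e_*\cdot x$ be the first coordinate of $y_{\lambda_1}$, and call the agents $i\le\lfloor N/2\rfloor$ *informed*. In instance $\iota\in\{0,1,+,-\}$, every record of agent $i$ has the loss
$$f_i^\iota=(h_\iota+G\ell/2)^\beta\ \text{ if $i$ is informed},\qquad f_i^\iota=(G|\ell|/2)^\beta\ \text{ otherwise}.$$
These losses are convex, $G$-Lipschitz and $\beta$-smooth.

Before smoothing, the terms in $\ell$ have a nonnegative sum, which vanishes when all $y_\lambda=0$. The function $h_\pm$ has a minimizer with all $y_\lambda=0$, and the point $u=(\frac12,\pm\frac14,0,\dots,0)$ shows that $\min h_\pm\le3a/2$. At least a third of the agents are informed, and smoothing changes values by at most $a/200$. Therefore
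$$F_\pm(x)-F_\pm^*\ge\frac13\Big(h_\pm(x)-\frac{3a}2\Big)-\frac a{200}\ge\frac a3\Big(\frac14\mp u_2\Big)-\frac a{200}. \tag{10}$$
Since $h_\pm(x)\ge2a|x|$, the first inequality shows that the instances $\pm$ are admissible.

For each $\iota$ we have $0\le h_\iota-h_0\le2a$, and the difference vanishes wherever some $|y_\lambda|\ge2a/\lambda$. As $G/\beta\le a/\lambda$, it follows that
$$0\le f_i^\iota-f_i^0\le2a,\qquad f_i^\iota(x)=f_i^0(x)\ \text{ if some }|y_\lambda|\ge3a/\lambda. \tag{11}$$
We run all four instances with the same noise.

*Step 2: Loud iterations miss the valley.* An informed agent $i$ is *exposed* at iteration $k$ if, in run $0$, the block $y_{\lambda_k}$ of $x_i^k$ has norm less than $3a/\lambda_k$. In that run, the same block of $g_i^k-Ge_*/2$ has norm at most $\lambda_k$. Since $c_kv_i^k=c_kx_i^k+g_i^k$, exposure forces this block of $c_kv_i^k-Ge_*/2$ to have norm less than
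$$b_k=\lambda_k+3ac_k/\lambda_k.$$
The choice of $\lambda_k$ gives $b_2\le2b_1$ and
$$b_k\le2a+7\sqrt{ac_k}+48ac_k/G\qquad(k\ne2). \tag{12}$$

Call an iteration $k\ge3$ *loud* if $\bar\nu_k\ge128\sqrt J\,b_k$. Call iterations 1 and 2 loud if $b_1\le G/8$. All other iterations are *quiet*. We claim that a given agent is exposed at a loud iteration with probability at most $e^{-p/4}$.

- For $k\ge3$, this is Lemma 4.
- For $k=1$, exposure is impossible, because $v^1=0$ and $b_1<G/2$.
- For $k=2$, note that $x^1=-g^1/c_1$ satisfies $\ell(x_j^1)\le0$ for all $j$. Also $v^2=(W-\frac{c_1}{c_2}L)\tilde x^1$, and this matrix has nonnegative entries. The relevant block of $c_2v_i^2-Ge_*/2$ is therefore an isotropic Gaussian whose mean has norm at least $G/2\ge2b_2$. Exposure requires its centered part to point within $30^\circ$ of a fixed direction. By (2), this has probability at most $e^{-3p/8}$.

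Let $\mathcal A$ be the event that no agent is exposed at a loud iteration. For large $C$, a union bound gives $\Pr[\mathcal A]\ge3/4$.

*Step 3: Quiet iterations make little progress.* Put $S=\sum_{k\text{ quiet}}a/c_k$. By (5), $\bar\nu_k\ge s$. For small $\epsilon_0$ we thus have $2a\le\bar\nu_k/(256\sqrt J)$ and $2a\le G/16$. By (12), a quiet iteration then satisfies
$$\frac1{ac_k}=O\Big(\frac J{\bar\nu_k^2}+\frac{\sqrt J}{G\bar\nu_k}\Big)\ \text{ if }k\ge3,\qquad\frac1{ac_k}=O\Big(\frac1{G^2}\Big)\ \text{ if }k\le2 .$$
The budget (5) gives $\sum_k\bar\nu_k^{-2}\le2/s^2$, and Cauchy–Schwarz gives $\sum_k\bar\nu_k^{-1}\le\sqrt{2K}/s$. Hence
$$S=O\Big(\frac{a^2}{G^2}+\frac{a^2J}{s^2}+\frac{a^2\sqrt{JK}}{Gs}\Big).$$
The first two terms are at most $100\epsilon_0$ and $\epsilon_0^2$. The third is at most $\epsilon_0^2$ if $G=V$, and at most $10\epsilon_0^{3/2}$ otherwise. We fix $\epsilon_0\le10^{-4}$ so that $S\le10^{-4}$.

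On $\mathcal A$, Lemma 3 and (11) show that the iterates $x^{k,\iota}$ of every run $\iota$ satisfy
$$\max_k\|x^{k,\iota}-x^{k,0}\|\le2\sqrt S. \tag{13}$$
They also show that all runs coincide before the first quiet iteration.

*Step 4: Case (i).* By (13), the outputs of the runs $\pm$ satisfy $\|\hat x^+-\hat x^-\|\le0.04$ on $\mathcal A$. By (10), the sum of their errors is at least
$$\frac a3\Big(\frac12-\|\hat x^+-\hat x^-\|\Big)-\frac a{100}\ge\frac a8. \tag{14}$$
Errors are nonnegative, so one of the two instances has expected error at least $a/32$.

*Step 5: Case (ii).* We show that the runs $\pm$ have identical transcripts with probability at least $1/2$. On the complete graph, $L$ acts on mean-zero vectors as the scalar $\mu=N/(2N-2)>1/2$.

Work on $\mathcal A$, and consider the $u$-block of the difference between runs $1$ and $0$. Let $X^k$ be this difference for $x_i^k$, minus its network mean. Let $r^k$ be this difference for $\alpha_i^k/c_k$. Then $X^0=r^0=0$ and
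$$X^k=(1-\mu)X^{k-1}-q_kr^{k-1}+e^k,\qquad r^k=q_kr^{k-1}+\mu X^k,$$
where $q_k=c_{k-1}/c_k\le1$ (with $q_1=1$), and $-c_ke^k$ is the centered difference of the subgradients.

The $u$-block of every subgradient has norm at most $2a$, so $|e^k|\le8a/c_k$. Before the first quiet iteration $e^k=0$, and from then on $a/c_k\le S$. Thus $|e^k|\le8S$ for all $k$. Lemma 2 gives
$$|X^k|\le\frac{8S}{1-2^{-1/2}}+8S\le36S.$$
The network mean of the difference is bounded by (13). Consequently, any point within distance $G/\beta$ of $x_i^{k,1}$ has a block $u'$ satisfying
$$|u'-u|\le2\sqrt S+36S+G/\beta\le\tfrac1{16},$$
where $u$ is the corresponding block of $x_i^{k,0}$.

The law of run $0$ is invariant under rotations of the $u$-block. By (2), for large $C$, with probability at least $3/4$ we have $|u_1|,|u_2|\le|u|/48$ for all $i$ and $k$. On the intersection of this event with $\mathcal A$ there are two cases.

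- If $|u'|\ge2$, then $\frac74+|u_2'|\le2|u'|$.
- If $|u'|<2$, then $|u|\le3$ and $|u_1'|,|u_2'|\le\frac18$. Hence $\frac74+|u_2'|\le2-u_1'$.

In both cases $h_\pm=h_1$ at the point considered. It follows that $f_i^\pm=f_i^1$ at $x_i^{k,1}$. Since $f_i^\pm\ge f_i^1$ everywhere, $x_i^{k,1}$ also solves the local problem for $f_i^\pm$ with the same center. By induction on $k$, the runs $1$, $+$ and $-$ coincide.

Using the same randomness in the output rule, we get $\hat x^+=\hat x^-$ with probability at least $1/2$. Then (14) again gives expected error at least $a/32$ on one of the two instances. ∎

Combining the two bounds determines the rate.

**Theorem 4.** *Suppose that $\gamma$ is bounded below by a positive constant, $K\ge V/s$, and $d\ge C\ln(2NK)$. Minimize the worst-case expected error of $\rho$-zCDP P-ADMM over constant penalties, noise schedules and nonexpansive output rules. The resulting value is*
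$$\Theta\Big(D\Big[\frac s{\sqrt N}+\min\Big\{V,\ s,\ \Big(\frac{V^2s^2}K\Big)^{1/4},\ \Big(\frac{\beta Ds^2}K\Big)^{1/3}\Big\}\Big]\Big).$$
*On the complete graph, the same holds over all output rules.*

*Proof.* Theorems 1 and 3 give the lower bound. For the upper bound, use (7). We have $\kappa\le1/\gamma=O(1)$, and the conditions $K\ge V/s$ and $\beta D\ge V$ imply $V/K\le\Phi_K(s)$. ∎

**Remark 2.** The upper bound is attained with $R=1$. In the setting of Theorem 4, no decay of the variance improves on constant variance by more than a constant factor.

## V. Comparison with Other Algorithms

Take $V=D=1$, $\beta=\infty$ and $s\le1$. Theorem 4 divides the iteration counts into three ranges.

| Iterations | Best worst-case error of P-ADMM |
|---|---|
| $1/s\le K\le1/s^2$ | $\Theta(s)$, whatever the number of agents |
| $1/s^2\le K\le N^2/s^2$ | $\Theta(\sqrt s\,K^{-1/4})$ |
| $K\ge N^2/s^2$ | $\Theta(s/\sqrt N)$ |

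We compare this with two known methods on the complete graph. Each sends one Gaussian-perturbed vector per agent and iteration, with $\nu^2=Ks^2$, and so has the same privacy guarantee.

The first is projected subgradient descent with averaged noisy subgradients, as in [8]. Its standard error bound is
$$O\big(\sqrt{(1+\nu^2/N)/K}\big)=O(K^{-1/2}+s/\sqrt N).$$
It reaches $O(s/\sqrt N)$ in $N/s^2$ iterations. For large $N$, P-ADMM needs $N$ times as many, although it solves a full local problem in each one.

The second applies acceleration to the Moreau envelopes $f_i^c$, as in [9]. Lan's bound [20] for the accelerated stochastic method, together with the smoothing error, gives
$$O\big(c/K^2+\nu/\sqrt{NK}+1/c\big).$$
For $c=K$ this is $O(1/K+s/\sqrt N)$, so $\sqrt N/s$ iterations suffice. This method sends the same kind of message as P-ADMM, namely a noisy proximal point. However, all agents evaluate it at a common center, which contains only averaged noise. The centers of P-ADMM retain unaveraged noise by Lemma 4, and this accounts for the gap.

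## VI. Conclusion

We have determined the worst-case accuracy of P-ADMM at a fixed privacy budget, for smooth and nonsmooth convex losses on well-connected regular networks. The noise of different agents does eventually average, but only at rate $K^{-1/4}$, or $K^{-1/3}$ for smooth losses. No noise schedule changes these exponents, and neither does a gradually growing penalty.

Three questions remain open. We have not shown that the dependence on $\gamma$ and $\kappa$ in (7) is tight. Our bound for arbitrary output rules is proved only on the complete graph. Finally, the hard losses are not generalized linear models, so better rates may hold for the logistic and hinge losses.

## Appendix

*Proof of Lemma 4.* For $j\ge2$, put $A_j=W-(c_{j-1}/c_j)L$. This matrix is symmetric and stochastic, so its operator norm is at most one. Steps 1 and 4 of Algorithm 1 give
$$v^j=A_j\tilde x^{j-1}-\alpha^{j-2}/c_j. \tag{15}$$
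Since the penalties are nondecreasing, it suffices to bound the probability that the block of $v_i^k$ lies in a ball of radius
$$b=\min\{\sigma_{k-1},\sigma_{k-2}\}\sqrt p/64.$$
Let $\omega$ be the Euclidean norm of row $i$ of $A_k$, and let $Z$ be standard Gaussian in $\mathbb R^p$.

Suppose first that $\omega\ge1/16$. Given the noise before iteration $k-1$, the block is Gaussian with covariance $\omega^2\sigma_{k-1}^2I$. The probability is then at most $\Pr[|Z|\le\sqrt p/4]\le e^{-p/4}$.

Now suppose that $\omega<1/16$. Condition on all the noise except the corresponding block $\xi$ of $\xi_i^{k-2}$, and change $\xi$ by a vector $\Delta$. The two terms of $v_i^k$ in (15) respond as follows.

- Since $L_{ii}=1/2$, the term $\alpha_i^{k-2}/c_k$ changes by exactly $\frac{c_{k-2}}{2c_k}\Delta$. This has norm at least $|\Delta|/8$.
- By (15), $v^{k-1}$ changes by at most $|\Delta|$ in the Euclidean norm of $\mathbb R^{Nd}$. Proximal maps are nonexpansive, so the same holds for $\tilde x^{k-1}$. Hence $(A_k\tilde x^{k-1})_i$ changes by at most $\omega|\Delta|$.

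The block of $v_i^k$ therefore changes by at least $|\Delta|/16$. The values of $\xi$ that place it in the given ball form a set of diameter at most $32b$. Such a set lies in a ball of radius $32b\le\sigma_{k-2}\sqrt p/2$. Its probability is at most $\Pr[|Z|\le\sqrt p/2]\le e^{-p/4}$. ∎
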